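# Sharp growth conditions for optimal design in hyperbolic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal distribution of two isotropic materials in a vibrating body of dimension $d\ge3$, with a cost integrand that grows like the $q$-th power of the displacement. The known results on relaxation and differentiability restrict $q$. We show that these restrictions are sharp for every nonzero initial displacement, however smooth, for every contrast and for every final time. In three dimensions, all such functionals have a Gâteaux derivative if and only if $q\le4$, and all have a relaxed minimiser if and only if $q<6$. For regular data on a Lipschitz domain, all have a classical minimiser under every perimeter penalty if and only if $q<8$. The three thresholds come from one explicit arrangement of spherical layers.

**AMS subject classifications:** 35B27, 35L05, 49J45, 49K20

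**Key words:** optimal design, wave equation, homogenisation, critical growth, perimeter

## 1. Introduction

Optimal design problems for the wave equation with time-independent coefficients can be relaxed by homogenisation [4]. For integrands that grow like $|u|^q$, where $u$ is the state, Vrdoljak [13] proved that the relaxed functional is continuous if $q<2d/(d-2)$. He also computed its Gâteaux derivative, on which the optimality criteria method rests, for $q<2(d-1)/(d-2)$.

Both restrictions come from the Sobolev inequality, so one might expect them to matter only for rough data. In stationary diffusion, for instance, a bounded right-hand side gives uniformly bounded states, and the growth of the integrand is irrelevant. This paper asks whether the same is true for waves. *If the data are fixed and smooth, and only the arrangement of the two materials may vary, how large can the displacement become, and are the growth conditions really needed?*

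The closest earlier work we know is that of Castro and Zuazua [6], who used localised eigenfunctions to show that Strichartz estimates fail for rough coefficients. Related examples appear in [10]. There the waves are concentrated from the start and are chosen together with the medium, whereas in optimal design the data are prescribed. It is also known that a fixed initial displacement feeds energy into high frequencies during homogenisation [5, 9], which matters for functionals of the gradient [2]. This does not by itself make the displacement large, since the corresponding oscillations are small in $L^2$. In the opposite direction, Clason, Kunisch and Trautmann [7] obtained improved integrability, uniformly in the coefficient, when the initial displacement is constant on the design region.

We show that, for any nonzero initial displacement, the medium can do the concentrating. A design with $O(\omega)$ spherical interfaces generates a wave of frequency $\omega$ and stores it in a ball of radius $O(1/\omega)$, where the displacement reaches the order $\omega^{d/2-1}$. As a consequence, each property below holds for all integrands of growth $q$ exactly in the stated range.

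| Property, for nonzero initial displacement | $d\ge3$ | $d=3$ |
|---|---|---|
| The Gâteaux derivative exists (Theorem 3) | $q\le q_-:=\frac{2(d-1)}{d-2}$ | $q\le4$ |
| A relaxed minimiser exists (Theorem 1) | $q<q^*:=\frac{2d}{d-2}$ | $q<6$ |
| A classical minimiser exists for every perimeter penalty, given regular data on a Lipschitz domain (Theorem 5) | $q<q_+:=\frac{2(d+1)}{d-2}$ | $q<8$ |

Sufficiency of $q<q_-$ in the first line and of $q<q^*$ in the second is due to [13]. We also find the optimal Hölder exponent of the functional for $q_-<q<q^*$, and show that the state of a generic design belongs to no $L^q$ with $q>q^*$. The quarter-wave mirrors and half-wave layers used in the construction are classical in optics [14]; see also [11].

Let $\Omega\subset\mathbf R^d$, $d\ge3$, be a bounded domain. Put $V=H^1_0(\Omega)$, $H=L^2(\Omega)$ and $\Omega_T=(0,T)\times\Omega$. For $0<\alpha<\beta$, let $\mathcal M$ be the set of measurable symmetric matrix functions on $\Omega$ with eigenvalues in $[\alpha,\beta]$. The data $u^0\in V$, $u^1\in H$ and $f\in L^2(\Omega_T)$ are fixed. The state corresponding to $\mathbf A\in\mathcal M$ is the solution $u\in C([0,T];V)\cap C^1([0,T];H)$ of

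$$u''-\operatorname{div}(\mathbf A\nabla u)=f,\qquad u(0)=u^0,\qquad u'(0)=u^1. \tag{1}$$

With $C$ independent of $\mathbf A$, it satisfies

$$\sup_{t}\big(\|u(t)\|_V+\|u'(t)\|_H\big)\le C\big(\|u^0\|_V+\|u^1\|_H+\|f\|_{L^2(\Omega_T)}\big). \tag{2}$$

In particular, all states lie in a bounded subset of $C([0,T];L^{q^*}(\Omega))$.

## 2. Optimal design problem

A *classical design* is a characteristic function $\chi$ together with the coefficient $\mathbf A=(\alpha\chi+\beta(1-\chi))\mathbf I$. Its state is denoted by $u_\chi$. The closure of the classical designs, in the weak $*$ topology for $\chi$ and the $H$-topology for $\mathbf A$, is the compact metrisable set of *relaxed designs*

$$\overline{\mathcal A}=\{(\theta,\mathbf A):\ 0\le\theta\le1,\ \mathbf A\in\mathcal K(\theta)\text{ a.e.}\}.$$

Here $\mathcal K(\theta)$ is the $G$-closure with proportion $\theta$ [1]. For $0<\theta<1$ it contains $a\mathbf I$ for all $a$ in the nondegenerate Hashin–Shtrikman interval.

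The cost functional is

$$J(\theta,\mathbf A)=\int_{\Omega_T}\theta\,g_1(t,x,u)+(1-\theta)\,g_2(t,x,u)\,dx\,dt. \tag{3}$$

As in [13], the $g_i$ are Carathéodory functions with

$$|g_i(t,x,\lambda)|\le\varphi(t,x)+\psi(t)|\lambda|^q,\qquad \varphi\in L^1(\Omega_T),\ \psi\in L^1(0,T). \tag{4}$$

When derivatives are discussed, the $\partial_\lambda g_i$ are also Carathéodory functions, with

$$|\partial_\lambda g_i(t,x,\lambda)|\le\tilde\varphi(t,x)+\tilde\psi(t)|\lambda|^{q-1},\qquad \tilde\varphi\in L^1(0,T;H),\ \tilde\psi\in L^1(0,T). \tag{5}$$

These classes of integrands increase with $q$. We put

$$\sigma(q)=\frac{d-2}{2}\,q-d,\qquad\text{so that}\qquad \sigma(q_-)=-1,\quad\sigma(q^*)=0,\quad\sigma(q_+)=1. \tag{6}$$

We start with two upper bounds. Let $L=-\operatorname{div}(\mathbf A\nabla\,\cdot)$ with Dirichlet conditions. Denote by $\Pi_0$ the spectral projection of $\sqrt L$ on $[0,1)$, and by $\Pi_j$, $j\ge1$, the one on $[2^{j-1},2^j)$.

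**Lemma 1.** *For $2\le q\le\infty$, uniformly in $\mathbf A\in\mathcal M$,*

$$\|v\|_{L^q(\Omega)}\le C\sum_{j\ge0}2^{j(d/2-d/q)}\|\Pi_jv\|_H. \tag{7}$$

*If moreover $d/2-d/q<2$, then the solution of (1) satisfies*

$$\sup_t\|u(t)\|_{L^q(\Omega)}\le C\big(\|Lu^0\|_H+\|u^1\|_V+\|f\|_{H^1(0,T;H)}\big).$$

**Proof.** Nash's estimate [8, Chapter 2] states that $\|e^{-\tau L}\|_{H\to L^q}\le C\tau^{-(d/2-d/q)/2}$, with $C$ independent of $\mathbf A$. Applying it to $e^{\tau L}\Pi_jv$ with $\tau=4^{-j}$ gives (7).

If $d/2-d/q<2$, then (7) and the Poincaré inequality give $\|v\|_{L^q}\le C\|Lv\|_H$. The function $u'$ solves (1) with initial data $u^1$, $f(0)-Lu^0$ and right-hand side $f'$. Hence (2) bounds $Lu=f-u''$ in $C([0,T];H)$. $\square$

We shall use the homogenisation theorem for (1) in the following form [5]. If $\mathbf A_n$ $H$-converges to $\mathbf A$ and the initial displacements converge weakly in $V$, then the states converge weakly $*$ in $L^\infty(0,T;V)$. By (2) and the Arzelà–Ascoli theorem, they also converge in $C([0,T];H)$. The splitting in the next proof is taken from [5] as well.

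**Lemma 2.** *If $\mathbf A_n\in\mathcal M$ $H$-converges to $\mathbf A$, then the corresponding states satisfy*

$$\limsup_n\,\sup_t\|u_n(t)-u(t)\|^2_{L^{q^*}(\Omega)}\le C\limsup_n\int_\Omega(\mathbf A_n-\mathbf A)\nabla u^0\cdot\nabla u^0\,dx.$$

*In particular, $u_n\to u$ in $C([0,T];L^{q^*}(\Omega))$ if $u^0=0$, or if $\mathbf A_n\to\mathbf A$ in $L^1$.*

**Proof.** Put $g=Lu^0\in V'$. Let $\tilde u_n$ solve (1) with coefficient $\mathbf A_n$ and with $L_n^{-1}g$ in place of $u^0$. Since $L_n^{-1}g\rightharpoonup u^0$ in $V$, we have $\tilde u_n\to u$ in $C([0,T];H)$.

Suppose first that $g\in H$, $u^1\in V$ and $f\in H^1(0,T;H)$. Lemma 1 bounds $\tilde u_n-u$ in $L^\infty(0,T;L^q)$ for some $q>q^*$, so $\tilde u_n\to u$ in $C([0,T];L^{q^*})$ by interpolation. The linear maps $(g,u^1,f)\mapsto\tilde u_n-u$ are uniformly bounded from $V'\times H\times L^2(\Omega_T)$ to $C([0,T];L^{q^*})$. By density, the convergence holds for all data.

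The difference $u_n-\tilde u_n$ solves the homogeneous equation with zero initial velocity. Its conserved energy is

$$\int_\Omega\mathbf A_n\nabla u^0\cdot\nabla u^0\,dx-2\langle g,u^0\rangle+\langle g,L_n^{-1}g\rangle=\int_\Omega(\mathbf A_n-\mathbf A)\nabla u^0\cdot\nabla u^0\,dx+o(1).$$

The Sobolev inequality completes the proof. $\square$

## 3. A layered resonator

Let $B=B(x_0,R)$ be a ball with $\overline B\subset\Omega$. Write $r=|x-x_0|$, and let $U(r)$ be the mean of $u^0$ over the sphere of radius $r$ about $x_0$. We call $B$ *active* if $R\le\sqrt\alpha\,T$ and $U$ is not constant on $(0,R/2)$.

Every open set $O\subset\Omega$ in which $u^0$ is not harmonic contains arbitrarily small active balls. Indeed, let $\phi_\varepsilon$ be a radial mollifier, so that $\Delta\phi_\varepsilon$ is radial with integral zero. If there were no small active balls in $O$, then $u^0*\Delta\phi_\varepsilon$ would vanish on any given compact subset of $O$ for small $\varepsilon$, and so $\Delta u^0=0$ in $O$. A nonzero element of $V$ is not harmonic in $\Omega$, so active balls exist whenever $u^0\ne0$.

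**Lemma 3.** *Let $B$ be active, let $\alpha\le a_-<a_+\le\beta$, and put $\omega_N=(a_+/a_-)^N$. There are positive constants $s_0,\gamma,c_*,C$ and, for all large $N$,*

- *a radial function $a_N:B\to\{a_-,a_+\}$ with at most $C\omega_N$ interfaces,*
- *a complex function $h_N$, vanishing outside $B_N=B(x_0,s_0/\omega_N)$, with $|h_N|\le C\omega_N^{d/2+1}$,*

*such that the following holds. If real numbers $b_N$ tend to $1$, and $\mathbf A_N\in\mathcal M$ equals $b_N^2a_N\mathbf I$ on $B$, then the corresponding states $u_N$ satisfy*

$$\liminf_{N\to\infty}\Big|\int_{\Omega_T}e^{ib_N(\omega_N+i\gamma)t}\,h_N(x)\,u_N(t,x)\,dx\,dt\Big|\ge c_*. \tag{8}$$

The design consists of a core, a mirror of $2N$ layers around it, and a transparent laminate in the rest of $B$. The laminate turns part of the initial stress into an incoming wave. The number of layers in the mirror is chosen so that this wave fills the core in a time of order one.

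**Proof.** Put $K=a_+/a_-$, $\omega=\omega_N=K^N$, $m=(d-1)/2$, $\nu=m(m+1)$ and $s=\omega r$.

*Step 1: the design.* Let $a(s)$ be piecewise constant, let $\kappa\in\mathbf C$, and let $W$ be a $C^1$ solution of

$$W''+\Big(\frac{\kappa^2}{a}-\frac{\nu}{s^2}\Big)W=0. \tag{9}$$

Differentiation shows that $Y=s^{-m}(W'+mW/s)$ satisfies

$$aY'=-\kappa^2s^{-m}W,\qquad (s^{d-1}aY')'+\kappa^2s^{d-1}Y=0. \tag{10}$$

Both $Y$ and $aY'$ are continuous, so $Y$ is a radial weak solution of the Helmholtz equation.

For $\kappa=1$ and $a=a_-$, equation (9) has the Bessel solution $\Phi(s)=\sqrt s\,J_{d/2}(s/\sqrt{a_-})$. The corresponding function $Y_0$ is a multiple of $s^{1-d/2}J_{d/2-1}(s/\sqrt{a_-})$, which is a smooth function of $s^2$. Fix a zero $s_0$ of $\Phi$ with $s_0^2\ge2\nu a_+$, and put $a=a_-$ on $(0,s_0)$. Note that $Y_0(s_0)\ne0$ and $Y_0'(s_0)=0$.

We now continue $a$ and $\Phi$ together, solving (9) with $\kappa=1$. Starting from the zero $s_{2j}$ of $\Phi$, take $a=a_-$ up to the next zero $s_{2j+1}$ of $\Phi'$. Then take $a=a_+$ up to the next zero $s_{2j+2}$ of $\Phi$. Since $1/(2a_+)\le1/a-\nu/s^2\le1/a_-$, Sturm comparison shows that each layer has length between $\frac\pi2\sqrt{a_-}$ and $\frac\pi2\sqrt{2a_+}$. We stop at $S=s_{2N}$. Thus $S\to\infty$ and $S/\omega\to0$ as $N\to\infty$.

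For $s>S$ we alternate periodically a layer $a=a_-$ of length $\pi\sqrt{a_-}$ and a layer $a=a_+$ of length $\pi\sqrt{a_+}$. Finally, we set $a_N(x)=a(\omega r)$.

The number $\gamma\ge1$ will be chosen at the end. Put

$$k=\omega+i\gamma,\qquad \kappa=\frac k\omega,\qquad Q=\frac{\kappa^2-1}{a}-\frac\nu{s^2},$$

so that (9) reads $W''+W/a=-QW$. Until $\gamma$ is chosen, constants $C$ are independent of $\gamma$, of $N$ and of the sequences $(b_N)$, $(\mathbf A_N)$. The estimates hold for $N$ large, depending on $\gamma$, and limits are taken with $\gamma$ fixed.

*Step 2: the laminate.* Let $c=(a_-a_+)^{1/4}$. Let $w$ solve $w''+w/a=0$ for $s\ge S$, with $w(S)=1$ and $w'(S)=i/c$. On each layer,

$$w=\pm\big(\cos\tau+ic^{-1}\sqrt a\,\sin\tau\big),\qquad 0\le\tau\le\pi,$$

where $\sqrt a\,\tau$ is the distance from the inner end of the layer, and the sign is $+$ for $a_-$ and $-$ for $a_+$. Hence $w$ has the same period $\ell=\pi(\sqrt{a_-}+\sqrt{a_+})$ as $a$. Its Wronskian and its averages over a period are

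$$w'\bar w-w\bar w'=\frac{2i}c,\qquad \Big\langle\frac{w^2}a\Big\rangle=0,\qquad \Big\langle\frac{|w|^2}a\Big\rangle=\frac1{c^2},\qquad \langle w\rangle=\frac{2i(a_--a_+)}{c\ell}\ne0. \tag{11}$$

For the middle two we used $a_-^{-1/2}+a_+^{-1/2}=c^{-2}(\sqrt{a_-}+\sqrt{a_+})$.

Let $W$ solve (9) on $[s_0,\omega R]$ with $(W,W')=e^{-\gamma R/c}(w,w')$ at $s=\omega R$. For $s\ge S$ write $(W,W')=\xi\,(w,w')+\zeta\,(\bar w,\bar w')$. Variation of constants gives

$$\frac d{dr}\begin{pmatrix}\xi\\ \zeta\end{pmatrix}=M_N\begin{pmatrix}\xi\\ \zeta\end{pmatrix},\qquad M_N=\frac{ic\,\omega Q}{2}\begin{pmatrix}|w|^2&\bar w^2\\-w^2&-|w|^2\end{pmatrix}.$$

The norm of $\omega Q-2i\gamma/a$ in $L^1(S/\omega,R)$ is at most $C\gamma^2/\omega+\nu/S$, which tends to zero. So $(M_N)$ is bounded in $L^1$. By (11), with $M=\operatorname{diag}(-\gamma/c,\gamma/c)$, we have $\int_r^R(M_N-M)\to0$ uniformly in $r$. An integration by parts and Gronwall's lemma now give $\xi-e^{-\gamma r/c}\to0$ and $\zeta\to0$. That is,

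$$(W,W')(\omega r)=e^{-\gamma r/c}(w,w')(\omega r)+o(1)\qquad\text{uniformly for }S/\omega\le r\le R. \tag{12}$$

*Step 3: the mirror and the core.* Put $E_W=|W'|^2+|W|^2/a$. Inside a layer, $|E_W'|\le\sqrt{a_+}\,|Q|E_W$, and $\int_{s_0}^S|Q|\,ds\le\nu/s_0+o(1)$. The same holds for $E_\Phi$, with $\kappa=1$.

When we move inwards, $E_W$ is multiplied by at most $K$ at each $s_{2j+1}$, and it does not increase at $s_{2j}$. When we move outwards, $E_\Phi$ is multiplied by exactly $1/K$ at $s_{2j+1}$, where $\Phi'=0$. It is continuous at $s_{2j}$, where $\Phi=0$. Since $E_W\le C$ at $S$ by (12), we obtain

$$E_W\le CK^{N-j},\qquad E_\Phi\le CK^{-j}\qquad\text{on }(s_{2j},s_{2j+2}),\quad 0\le j<N. \tag{13}$$

In particular,

$$\int_{s_0}^SE_W\,ds\le C\omega,\qquad \int_{s_0}^S|W\Phi|\,ds\le C\omega^{1/2},\qquad |\Phi'(S)|\le C\omega^{-1/2}.$$

Integrate the identity $(W'\Phi-W\Phi')'=(1-\kappa^2)W\Phi/a$ over $(s_0,S)$. The function $\Phi$ vanishes at both ends and $|1-\kappa^2|\le3\gamma/\omega$, so

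$$|W(s_0)|\le C\gamma\,\omega^{-1/2}.$$

Let $Y$ correspond to $W$. By (10) and (13), $|Y(s_0)|\le C\omega^{1/2}$ and $|Y'(s_0)|\le C\gamma\omega^{-1/2}$. We extend $Y$ to $[0,s_0]$, matching value and derivative, by

$$Y=\mu_1Y_0+\mu_2(s^2-s_0^2),\qquad \mu_1=\frac{Y(s_0)}{Y_0(s_0)},\qquad \mu_2=\frac{Y'(s_0)}{2s_0}.$$

Then $z(x)=\omega^mY(\omega r)$ belongs to $H^1(B)$ and solves

$$-\operatorname{div}(a_N\nabla z)-k^2z=h_N\quad\text{in }B, \tag{14}$$

where $h_N=0$ outside $B_N$, while in $B_N$

$$h_N=\omega^{m+2}\Big[\mu_1(1-\kappa^2)Y_0-\mu_2\big(2d\,a_-+\kappa^2(s^2-s_0^2)\big)\Big].$$

Thus $|h_N|\le C\gamma\omega^{d/2+1}$. By the Hölder and Sobolev inequalities, $|\int h_Nv\,dx|\le C\gamma\|v\|_V$.

Outside $B_N$ we have $z=r^{-m}(W'+mW/s)$ and $a_N\partial_rz=-k\kappa\,r^{-m}W$. Inside $B_N$ we have $|z|+\omega^{-1}|\nabla z|\le C\omega^{d/2}$. Put $D=\{R/2<r<R\}$ and $e_\gamma=e^{-\gamma R/(2c)}$. Then (12) and (13) give

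$$\|z\|_{L^2(B)}+\omega^{-1}\|\nabla z\|_{L^2(B)}\le C,\qquad \|z\|_{L^2(D)}+\omega^{-1}\|\nabla z\|_{L^2(D)}\le Ce_\gamma. \tag{15}$$

*Step 4: testing the state equation.* Fix a radial $\eta\in C_c^\infty(B)$ with $\eta=1$ for $r\le R/2$, and put $Z=\eta z$. For $v\in V$, testing (14) with $\eta v$ gives

$$k\int_\Omega Zv\,dx=\frac1k\int_Ba_N\nabla z\cdot\nabla(\eta v)\,dx-\frac1k\int_Bh_Nv\,dx. \tag{16}$$

Hence $|k\int Zv\,dx|\le C\|v\|_V$. Since $Z$ is bounded in $H$, it follows that $Z\rightharpoonup0$ in $H$.

Take $v=u^0$ in (16). The last term tends to zero. So does the contribution of the shrinking ball $\{r<S/\omega\}$, by (15) and the Cauchy–Schwarz inequality. On the rest of $B$ we use (12) and the periodicity of $w$. Since $r^m(\eta U)'\in L^2(0,R)$, we get

$$k\int_\Omega Zu^0\,dx\longrightarrow\Lambda(\gamma):=-\langle w\rangle\,|\mathbf S^{d-1}|\int_0^Re^{-\gamma r/c}\,r^m(\eta U)'(r)\,dr. \tag{17}$$

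Now write $b=b_N$ and put

$$y(t)=\int_\Omega u_N(t)Z\,dx,\qquad F=a_N\nabla z\cdot\nabla\eta,\qquad G=a_Nz\nabla\eta.$$

From (1) and (16),

$$y''+b^2k^2y=\int_\Omega fZ\,dx-b^2\int_\Omega\big(h_Nu_N-Fu_N+G\cdot\nabla u_N\big)\,dx.$$

Multiply by $e^{ibkt}$, whose modulus is at most $1$, and integrate over $(0,T)$. The left-hand side becomes $\big[e^{ibkt}(y'-ibky)\big]_0^T$. By (2), (15) and (16), the terms behave as follows.

- At $t=0$ we have $y'(0)=\int u^1Z\,dx\to0$, while $ky(0)\to\Lambda(\gamma)$.
- At $t=T$ we have $|y'|+|ky|\le C$. Also $|e^{ibkT}|\to e^{-\gamma T}\le e_\gamma$, because $R\le cT$.
- The term with $f$ tends to zero, by $Z\rightharpoonup0$ and dominated convergence.
- The term with $G$ is at most $Ce_\gamma$.
- After an integration by parts in $t$, the term with $F$ is at most $C\omega^{-1}\|F\|_H\le Ce_\gamma$.

Therefore the left-hand side of (8) is at least

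$$|\Lambda(\gamma)|-Ce^{-\gamma R/(2c)}. \tag{18}$$

*Step 5: the choice of $\gamma$.* Suppose that (18) is nonpositive for all $\gamma\ge1$. The part of the integral in (17) over $(R/2,R)$ is $O(e_\gamma)$. Hence the function

$$\Psi(\lambda)=\int_0^{R/2}e^{\lambda(R/2-r)}\,r^mU'(r)\,dr$$

is bounded on the positive real axis. It is entire of exponential type, and it is bounded on the closed left half-plane. By the Phragmén–Lindelöf theorem in the two remaining quadrants, $\Psi$ is bounded, hence constant. It tends to zero at $-\infty$, so $\Psi=0$. Then $U'=0$ on $(0,R/2)$, although $B$ is active.

So (18) is positive for some $\gamma$. We fix this $\gamma$ and take $c_*$ to be the value of (18). $\square$

The bound on $h_N$ and Jensen's inequality turn (8) into the following estimates, valid for all large $N$ and any $q\ge1$:

$$\frac1{T|B_N|}\int_0^T\!\!\int_{B_N}|u_N|\,dx\,dt\ge c_0\,\omega_N^{d/2-1},\qquad \int_0^T\!\!\int_{B_N}|u_N|^q\,dx\,dt\ge c_q\,\omega_N^{\sigma(q)}, \tag{19}$$

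with $c_0,c_q>0$. When $a_-=\alpha$ and $a_+=\beta$, we denote by $\chi_N$ the classical design with coefficient $a_N$ in $B$ and $\beta$ elsewhere.

## 4. Relaxation

For $q<q^*$ the functional $J$ is continuous on $\overline{\mathcal A}$ [13, Lemma 1], and so it has a minimiser. To treat $q=q^*$ we use Simons' inequality [12], which can be stated as follows. Let $(I_n)$ be a uniformly bounded sequence of real functions on a set $X$. Suppose that $\sum t_nI_n$ attains its supremum on $X$ whenever $t_n\ge0$ and $\sum t_n=1$. Then

$$\sup_X\,\limsup_nI_n\ \ge\ \inf\Big\{\sup_XI:\ I\in\operatorname{conv}\{I_1,I_2,\dots\}\Big\}.$$

**Theorem 1.** *The following statements are equivalent.*

1. *$u^0=0$.*
2. *$J$ is continuous on $\overline{\mathcal A}$ whenever (4) holds with $q=q^*$.*
3. *$J$ has a minimiser in $\overline{\mathcal A}$ whenever (4) holds with $q=q^*$.*

*If $u^0\ne0$, there is a concave $g\in C^1(\mathbf R)$ with $-|\lambda|^{q^*}\le g(\lambda)\le0$ such that, for $g_1=g_2=g$, neither the relaxed nor the classical problem has a solution.*

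**Proof.** Let $u^0=0$ and $(\theta_n,\mathbf A_n)\to(\theta,\mathbf A)$. By Lemma 2, $u_n\to u$ in $C([0,T];L^{q^*})$. By (4), $g_i(t,\cdot,u_n(t))\to g_i(t,\cdot,u(t))$ in $L^1(\Omega)$ for almost every $t$. Dominated convergence gives the same in $L^1(\Omega_T)$. Since $\theta_n$ converges weakly $*$, statement 2 follows. It implies statement 3 by compactness.

Now let $u^0\ne0$, and define on $\overline{\mathcal A}$

$$I_n(\theta,\mathbf A)=\int_{\Omega_T}(|u|-n)_+^{q^*}\,dx\,dt.$$

These functions are uniformly bounded and decrease to zero at every design. At the design $\chi_N$, Jensen's inequality and (19) give

$$I_n\ge T|B_N|\,\big(c_0\,\omega_N^{d/2-1}-n\big)_+^{q^*}.$$

Since $(d/2-1)q^*=d$, the right-hand side tends, as $N\to\infty$, to a number $c_1>0$ that does not depend on $n$. Hence every finite convex combination of the $I_n$ has supremum at least $c_1$.

The conclusion of Simons' inequality thus fails. So some $I=\sum t_nI_n$ does not attain its supremum on $\overline{\mathcal A}$. The locally finite sum

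$$g(\lambda)=-\sum_nt_n(|\lambda|-n)_+^{q^*}$$

has the required properties and gives $J=-I$.

Finally, $I$ is lower semicontinuous by Fatou's lemma. Its supremum over the dense set of classical designs therefore equals its supremum over $\overline{\mathcal A}$, and is not attained either. $\square$

Beyond the critical exponent, the functional need not even be finite. The classical designs form a complete metric space under the $L^1$ distance.

**Theorem 2.** *There is a residual set of classical designs $\chi$ such that*

$$u_\chi\notin L^q((0,\tau)\times O)$$

*for every $q>q^*$, every $\tau\in(0,T]$, and every open set $O\subset\Omega$ in which $u^0$ is not harmonic.*

**Proof.** Fix $q$, $\tau$, $O$ and $M\in\mathbf N$. The set of $\chi$ with $\int_0^\tau\!\int_O|u_\chi|^q\le M$ is closed, by Lemma 2 and Fatou's lemma.

This set also has empty interior. Given any $\chi$, take an arbitrarily small ball $B\subset O$ that is active for the final time $\tau$, and replace the coefficient in $B$ by $a_N$, with $a_-=\alpha$ and $a_+=\beta$. Since $\sigma(q)>0$, (19) shows that the integral exceeds $M$ for large $N$.

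It suffices to consider countably many $q$ and $\tau$, and balls $O$ with rational centre and radius. Baire's theorem completes the proof. $\square$

## 5. The Gâteaux derivative

For $q<q^*$, the lower bound $\omega^{\sigma(q)}$ in (19) tends to zero. However, the state in the core is sensitive to a change of the coefficient of order $1/\omega$. Comparing the two orders leads to the threshold $\sigma(q)=-1$.

**Theorem 3.** *Consider integrands satisfying (4) and (5), with $q\ge2$.*

**A.** *If $q\le q_-$, then $\varepsilon\mapsto J(\theta_\varepsilon,\mathbf A_\varepsilon)$ is differentiable at $0$ for every path in $\overline{\mathcal A}$ that is differentiable in $L^\infty$ at $0$.*

**B.** *If $q_-<q<q^*$, so that $0<-\sigma(q)<1$, then on $\overline{\mathcal A}$*

$$|J(\theta,\mathbf A)-J(\tilde\theta,\tilde{\mathbf A})|\le C\big(\|\theta-\tilde\theta\|_{L^\infty}+\|\mathbf A-\tilde{\mathbf A}\|_{L^\infty}^{-\sigma(q)}\big).$$

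**C.** *Let $u^0\ne0$, $q_-<q<q^*$ and $\vartheta>-\sigma(q)$, and let $\theta\in(0,1)$ be constant. There are $a\in C(\overline\Omega)$ and $\rho\in C(\overline{\Omega_T})$ such that $(\theta,(1+\varepsilon)^2a\mathbf I)\in\overline{\mathcal A}$ for small $|\varepsilon|$ and, for $g_1=g_2=\rho(t,x)|\lambda|^{q-1}\lambda$,*

$$\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-\vartheta}\,\big|J(\theta,(1+\varepsilon)^2a\mathbf I)-J(\theta,a\mathbf I)\big|=\infty.$$

*Thus the exponent in B is optimal, and the choice $\vartheta=1$ gives a functional with no derivative along a smooth admissible path.*

**Proof.** Let $u$ and $\tilde u$ be the states for $\mathbf A$ and $\tilde{\mathbf A}$. Their difference solves (1) with zero initial data and right-hand side $\operatorname{div}((\tilde{\mathbf A}-\mathbf A)\nabla\tilde u)$. With zero initial data, the solution operator is bounded from $L^2(0,T;V')$ to $C([0,T];H)$, uniformly in $\mathbf A$ [13, (4)]. Hence

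$$\sup_t\|\tilde u(t)-u(t)\|_H\le C\|\tilde{\mathbf A}-\mathbf A\|_{L^\infty}. \tag{20}$$

**A.** We follow [13, Section 3]; only the endpoint $q=q_-$ is new. The difference quotient of $J$ equals

$$\int_{\Omega_T}\frac{\theta_\varepsilon-\theta}{\varepsilon}\,(g_1-g_2)(u_\varepsilon)+\int_{\Omega_T}\frac{u_\varepsilon-u}{\varepsilon}\int_0^1\big(\theta\,\partial_\lambda g_1+(1-\theta)\,\partial_\lambda g_2\big)\big(u+s(u_\varepsilon-u)\big)\,ds.$$

The right-hand side of the equation for $(u_\varepsilon-u)/\varepsilon$ converges weakly in $L^2(0,T;V')$. So this quotient converges weakly $*$ in $L^\infty(0,T;H)$.

By Lemma 2, $u_\varepsilon\to u$ in $C([0,T];L^{q^*})$. Thus $g_i(u_\varepsilon)$ converges in $L^1(\Omega_T)$. Since $2(q-1)\le q^*$, condition (5) and dominated convergence show that the integral over $s$ converges strongly in $L^1(0,T;H)$. Both terms therefore have a limit.

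**B.** The dependence on $\theta$ is Lipschitz by (4). By (5),

$$|g_i(\tilde u)-g_i(u)|\le\big(\tilde\varphi+\tilde\psi\,(|u|+|\tilde u|)^{q-1}\big)\,|\tilde u-u|.$$

The term with $\tilde\varphi$ is controlled by (20). By Hölder's inequality, the integral of the other term is at most $C\sup_t\|\tilde u-u\|_{L^p(\Omega)}$, where

$$\frac1p=1-\frac{q-1}{q^*}=\frac{-\sigma(q)}2+\frac{1+\sigma(q)}{q^*}.$$

Interpolation between (20) and the bound in $L^{q^*}$ gives the claim.

**C.** Choose a nondegenerate compact interval $I$ in the interior of the Hashin–Shtrikman interval for $\theta$. Choose $\varepsilon_0>0$ such that $(1+\varepsilon)^2I$ stays in that interval for $|\varepsilon|\le\varepsilon_0$. Let $X=C(\overline\Omega;I)$ with the uniform metric, and let $u_{a,\varepsilon}$ be the state for $(1+\varepsilon)^2a\mathbf I$. For $M\in\mathbf N$, let $X_M$ be the set of $a\in X$ such that

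$$\|u_{a,\varepsilon}-u_{a,0}\|^q_{L^q(\Omega_T)}\le M\varepsilon^\vartheta\qquad\text{for all }\varepsilon\in(0,\varepsilon_0]. \tag{21}$$

This set is closed by Lemma 2. We show that its interior is empty.

Suppose that $X_M$ contains all $a\in X$ with $|a-\hat a|\le\delta$, for some $\hat a\in X$ and $\delta>0$. Every measurable $a:\Omega\to I$ with $|a-\hat a|\le\delta$ is an $L^1$ limit of continuous functions with the same bounds. By Lemma 2, it also satisfies (21).

Take an active ball $B$ so small that $|\hat a-\hat a(x_0)|\le\delta/2$ on $B$. Take $a_-<a_+$ in $I$, both within $\delta/2$ of $\hat a(x_0)$. The functions $a_N$ of Lemma 3, extended by $\hat a$ outside $B$, then satisfy (21). For fixed $j=0,1,2,\dots$ and large $N$, put

$$\varepsilon_{N,j}=\frac{2\pi j}{T\omega_N},\qquad y_{N,j}(t)=\int_\Omega h_N\,u_{a_N,\varepsilon_{N,j}}(t)\,dx.$$

The functions $h_N$ are bounded in $V'$, so the $y_{N,j}$ are uniformly bounded. By Hölder's inequality and (21),

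$$\|y_{N,j}-y_{N,0}\|_{L^1(0,T)}\le C\omega_N^{-\sigma(q)/q}\big(M\varepsilon_{N,j}^\vartheta\big)^{1/q}\le C_j\,\omega_N^{-(\sigma(q)+\vartheta)/q}\longrightarrow0.$$

Now (8), with $b_N=1+\varepsilon_{N,j}$, gives for every $j$

$$\liminf_{N\to\infty}\Big|\int_0^Te^{2\pi ijt/T}\,e^{i(\omega_N+i\gamma)t}\,y_{N,0}(t)\,dt\Big|\ge c_*.$$

The functions $e^{i(\omega_N+i\gamma)t}y_{N,0}(t)$ are bounded in $L^2(0,T)$, and $c_*$ does not depend on $j$. This contradicts Bessel's inequality.

By Baire's theorem, some $a\in X$ belongs to no $X_M$. The states are bounded in $L^q(\Omega_T)$, so there is a sequence $\varepsilon_n\downarrow0$ with

$$\varepsilon_n^{-\vartheta}\|u_{a,\varepsilon_n}-u_{a,0}\|^q_{L^q(\Omega_T)}\to\infty.$$

The function $\phi(\lambda)=|\lambda|^{q-1}\lambda$ satisfies $|\phi(\lambda)-\phi(\lambda')|\ge2^{1-q}|\lambda-\lambda'|^q$. Therefore the linear functionals

$$\rho\longmapsto\varepsilon_n^{-\vartheta}\int_{\Omega_T}\rho\,\big(\phi(u_{a,\varepsilon_n})-\phi(u_{a,0})\big)\,dx\,dt$$

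have unbounded norms on $C(\overline{\Omega_T})$. The uniform boundedness principle provides the required $\rho$. $\square$

## 6. Perimeter penalisation

An alternative to relaxation is to penalise the perimeter $\operatorname{Per}\chi=|D\chi|(\Omega)$, as Ambrosio and Buttazzo did in the elliptic case [3]. For the wave equation, a total variation penalty with a quadratic tracking functional was studied in [7]. In this section we assume that

$$\Omega\text{ is Lipschitz},\qquad u^0\in V\cap C^2(\overline\Omega),\qquad u^1\in V,\qquad f\in H^1(0,T;H). \tag{22}$$

Put $q^{**}=2d/(d-3)$, with $q^{**}=\infty$ for $d=3$, and note that $q^*<q_+<q^{**}$. The next theorem says that, up to a constant, no design of comparable perimeter produces a larger $L^q$ norm than the resonator.

**Theorem 4.** *Assume (22), and let $q^*<q<q^{**}$. Every classical design satisfies*

$$\sup_t\int_\Omega|u_\chi(t)|^q\,dx\le C\,(1+\operatorname{Per}\chi)^{\sigma(q)}. \tag{23}$$

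*If $u^0\ne0$, then for all large $P$*

$$C^{-1}P^{\sigma(q)}\le\sup_{\operatorname{Per}\chi\le P}\ \int_{\Omega_T}|u_\chi|^q\,dx\,dt\le CP^{\sigma(q)}.$$

**Proof.** Put $\delta=\sigma(q)/q=d/2-1-d/q$, so that $0<\delta<1/2$. Write $u_\chi(t)=\cos(t\sqrt L)u^0+\tilde u(t)$. The function $\tilde u$ has zero initial displacement, so by Lemma 1 it is bounded in $L^\infty(0,T;L^q)$ independently of $\chi$. By (7),

$$\|\cos(t\sqrt L)u^0\|_{L^q(\Omega)}\le C\sum_{j\ge0}2^{j\delta}\,2^j\|\Pi_ju^0\|_H. \tag{24}$$

Since $u^0\in V$, we have $2^j\|\Pi_ju^0\|_H\le C$.

For a second bound, let $P_\chi=1+\operatorname{Per}\chi<\infty$, and extend $\Sigma=\mathbf A\nabla u^0$ by zero to $\mathbf R^d$. By (22), $\Sigma$ is bounded and has total variation at most $CP_\chi$. Let $\Sigma_j$ be its mollification at scale $2^{-j}$. The $L^1$ norms of $\Sigma-\Sigma_j$ and $\operatorname{div}\Sigma_j$ are at most $CP_\chi2^{-j}$ and $CP_\chi$. Their $L^\infty$ norms are at most $C$ and $C2^j$. Hence

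$$\|\Sigma-\Sigma_j\|_{L^2}\le C(P_\chi2^{-j})^{1/2},\qquad \|\operatorname{div}\Sigma_j\|_{L^2}\le C(P_\chi2^{j})^{1/2}.$$

For $v=\Pi_ju^0$ with $j\ge1$ we have $\|\nabla v\|_{L^2}\le C2^j\|v\|_H$. Therefore

$$\begin{aligned}
4^{j-1}\|v\|_H^2&\le\int_\Omega\mathbf A\nabla v\cdot\nabla v\,dx=\int_\Omega\Sigma\cdot\nabla v\,dx\\
&=\int_\Omega(\Sigma-\Sigma_j)\cdot\nabla v\,dx-\int_\Omega v\operatorname{div}\Sigma_j\,dx\le C(P_\chi2^j)^{1/2}\|v\|_H.
\end{aligned}$$

The two bounds together give $2^j\|\Pi_ju^0\|_H\le C\min\{1,(P_\chi2^{-j})^{1/2}\}$. Since $0<\delta<1/2$, the sum in (24) is at most $CP_\chi^\delta$. This proves (23), and with it the upper bound for the supremum.

For the lower bound, note that $\operatorname{Per}\chi_N\le C_1\omega_N$. Take the largest $N$ with $C_1\omega_N\le P$. Then $\omega_N\ge\alpha P/(\beta C_1)$, and (19) applies. $\square$

**Theorem 5.** *Assume (22), and consider the minimisation of $J(\chi)+\mu\operatorname{Per}\chi$ over classical designs of finite perimeter.*

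**A.** *If (4) holds with $q<q_+$, a minimiser exists for every $\mu>0$. If (4) holds with $q=q_+$, a minimiser exists for all sufficiently large $\mu$.*

**B.** *Let $u^0\ne0$ and $g_1=g_2=-|\lambda|^q$. If $q>q_+$, the infimum is $-\infty$ for every $\mu>0$. If $q=q_+$, it is $-\infty$ for all sufficiently small $\mu>0$.*

**Proof.** In A we may increase $q$, and so assume $q^*<q\le q_+$. By (4) and (23),

$$|J(\chi)|\le C(1+\operatorname{Per}\chi)^{\sigma(q)}.$$

If $\sigma(q)<1$, or if $\sigma(q)=1$ and $\mu>C$, a minimising sequence has bounded perimeter. A subsequence then converges in $L^1$ to a classical design $\chi$.

By Lemma 2 the states converge in $C([0,T];L^{q^*})$. By (23) they are bounded in $L^\infty(0,T;L^{\tilde q})$ for some $\tilde q\in(q,q^{**})$. Hence they converge in $L^\infty(0,T;L^q)$, and the values of $J$ converge to $J(\chi)$ as in the proof of Theorem 1. The perimeter is lower semicontinuous, so $\chi$ is a minimiser.

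In B, (19) shows that the value at $\chi_N$ is at most $-c_q\,\omega_N^{\sigma(q)}+\mu C_1\omega_N$. This tends to $-\infty$ in both cases. $\square$

**Remark 1.** Lemma 3 places no restriction on the design outside $B$, and $B$ can be arbitrarily small. Hence the non-existence of a relaxed minimiser in Theorem 1, and part B of Theorem 5, persist under a constraint $\int_\Omega\theta\,dx=v$ with $0<v<|\Omega|$. One adjusts the volume outside $B$ by a single plane interface.

**Remark 2.** The lower bound in Theorem 4 holds for every $q$, but we prove no upper bound for $q\ge q^{**}$. For $d=3$ this leaves out only $q=\infty$. In that case (19) gives designs of perimeter at most $P$ whose displacement reaches at least a constant times $P^{1/2}$.

## 7. Examples

The two numerical examples of [13] use the same data

$$\Omega=(-1,1)^3,\qquad T=1,\qquad \alpha=1,\qquad \beta=2,\qquad f=3\chi_{\{x_1\ge0\}},\qquad u^1=0,$$

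and differ only in $u^0$. Both satisfy (22). The functional used there is linear in $u$, so it is not affected by our results. For faster growing integrands, the two sets of data behave in opposite ways.

In the first example $u^0=0$. By Lemma 1 with $q=\infty$, all states are uniformly bounded. The behaviour of the integrand for large $|\lambda|$ is therefore irrelevant.

In the second example

$$u^0(x)=(1-x_1^2)\cos\frac{\pi x_2}2\,\cos\frac{\pi x_3}2,$$

so $\Delta u^0<0$ throughout $\Omega$. Although $u^0$ is analytic, the exponents $4$, $6$ and $8$ are all sharp. By Theorem 2, the state of a generic classical design is essentially unbounded near every point of the cube, during every initial time interval. By Theorem 4, for $6<q<\infty$ and large $P$, the supremum of $\|u_\chi\|_{L^q(\Omega_T)}$ over designs of perimeter at most $P$ is of order $P^{1/2-3/q}$.
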